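# Inventory Routing with Facility Location and Routes of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inventory routing with facility location in arbitrary metrics, with monotone holding costs, when each daily route is a tree of depth at most $h$ rooted at an opened depot. Jiao and Ravi gave constant-factor approximations for $h=1$, where the routes are stars. We give a deterministic polynomial-time $O(h^4)$-approximation for every $h$, with or without vehicle capacities. The factor is independent of the number of clients and of the planning horizon, although its hidden constant is very large.

The result follows from the same guarantee for networks with $h$ echelons of facilities, each facility having a one-time opening cost and a daily activation cost. In this model, facility costs do not vary by day, echelons may be skipped, stock waits only at its last facility or at the client, and only the last leg is capacitated.

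**Keywords:** Inventory Routing Problem · Facility Location · Bounded-Depth Trees · Approximation Algorithms

## 1 Introduction

A supplier planning over many days must choose where to build depots, when to deliver to each client, and how to route the deliveries. More depots shorten the routes but cost money to open. Early deliveries let clients share a route, but the goods must then be stored. Jiao and Ravi [13] combined these choices in the Inventory Routing Problem with Facility Location (IRPFL). They described a version whose routes are trees, and gave constant-factor approximations for the simpler version whose routes are stars.

In a star no edge is shared, so each client can be scheduled alone once the depots are fixed. This fails as soon as a route may branch at one intermediate stop. The edge into that stop is paid once for all the clients behind it, but only if they agree on a day. Clients at very different distances, with very different delivery windows, must now be coordinated, and every further level adds another such problem. We show that the whole tree can be handled with a loss that is polynomial in its depth and independent of everything else.

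### 1.1 Problem Definitions

The input has a metric $w$ on $n$ points $V$, where zero distances are allowed, days $1,\dots,T$, and a capacity $U\le\infty$. A demand $D=(v,t)$ asks for $d_D\le U$ units at client $v$ by day $t$. Holding costs are nonnegative, possibly infinite, and *monotone*: moving goods later never increases them. A demand may use several vehicles in the *splittable* variant and only one in the *unsplittable* variant.

In *Depth-$h$ Tree IRPFL*, opening a depot at $u$ costs $f_u$. A route is a tree of depth at most $h$, rooted at an open depot, that delivers at most $U$ units on one day. We minimize the sum of opening costs, route lengths and holding costs. The case $h=1$ is the Star IRPFL of [13].

Our algorithm works on *$h$-Echelon IRPFL*. Here we are given disjoint sets $F_1,\dots,F_h\subseteq V$ of candidate facilities, and a plan consists of the following.

- It opens facilities, paying $f_u$ once for each.
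- On each day it *activates* some open facilities, paying $K_u$ for each. Every active $u\in F_i$ with $i>1$ is linked to a facility $u'$ of an earlier echelon that is active on the same day. The link costs $w_{uu'}$ and has no capacity.
- Each unit of a demand $(v,t)$ reaches some facility $u$ on a day $r$ when $u$ is active. It travels on to $v$ on a day $s$ with $r\le s\le t$. A trip from $u$ to $v$ costs $w_{uv}$ and carries at most $U$ units. A client may use different facilities on different days.
- The unit incurs holding cost $a^v_{r,t}+b^v_{s,t}$, where both terms are nonincreasing in their first index.

For example, daily storage rates $p$ at facilities and $p_v\ge p$ at $v$ give $a^v_{r,t}=p(t-r)$ and $b^v_{s,t}=(p_v-p)(t-s)$.

### 1.2 Contributions

1. We give an $O(h^4)$-approximation for $h$-Echelon IRPFL as defined above (Theorem 1). It runs in polynomial time even when $h$ is part of the input. Its output is unsplittable and is compared with a linear program (LP) for the splittable variant.

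2. We deduce an $O(h^4)$-approximation for the uncapacitated, splittable and unsplittable variants of Depth-$h$ Tree IRPFL (Theorem 2). The table lists the earlier guarantees known to us that are independent of $n$ and $T$.

| Problem | Earlier | This paper |
|---|---|---|
| Star IRPFL, three variants | 1.488, 3.236, 6.029 [6] | not improved |
| Depth $h$, one day, one depot, uncapacitated | $2^{O(h)}$ [14] | $O(h^4)$ |
| Depth-$h$ Tree IRPFL, $h\ge2$ | none | $O(h^4)$ |
| $h$-Echelon IRPFL | none | $O(h^4)$ |

3. To round one echelon, we prove a piercing lemma for products of metric balls and time intervals. Each activation takes its place from one part of the LP solution and its day from another. The distances guaranteed by the lemma do not depend on how well the earlier echelons were rounded.

4. Losing a constant fraction of the LP mass at each echelon would give a factor exponential in $h$. We avoid this by cutting each client's fractional service into $h$ blocks in time order. Each echelon consumes one block, and the remaining blocks of *different* clients are spliced together.

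Section 2 discusses earlier work. Section 3 gives the algorithm, and Section 4 proves the piercing lemma. Section 5 lists open problems. The Appendix contains a standard facility-opening argument and the reduction from Tree IRPFL.

## 2 Related Work

**Star IRPFL:** Jiao and Ravi [13] obtained factors 12, 24 and 48 for the three variants. Byrka and Lewandowski [6] improved them by a reduction to facility location with concave connection costs. That reduction needs the clients to be independent once the depots are chosen.

**IRP:** With one depot and unrestricted routes, constant factors are known for tree metrics [8] and periodic schedules [10]. For general metrics, Bosman and Olver [5] gave an $O(\log\log\min(n,T))$-approximation, improving on Nagarajan and Shi [17]. Their rounding does not control the depth of a route.

**Bounded-Depth Trees:** For a single day, Althaus et al. [1] gave an $O(\log n)$-approximation for bounded-depth metric spanning trees. Kantor and Peleg [14] used hierarchical facility location to obtain a factor exponential in the depth.

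**Activation Costs:** With a single facility, our model is a one-warehouse multi-retailer problem, for which Levi et al. [15] gave a 1.8-approximation. With $h=1$, $f=b=0$, $U=\infty$ and time reversed, it is offline facility location with delay. Azar and Touitou [3] gave an $O(\log n)$-competitive online algorithm for that problem. Bienkowski et al. [4] noted that no constant factor was known offline, and this case is covered by Theorem 1.

**Techniques:** Our LP adapts the facility constraint of [13], and our first step uses filtering as in [13,16,17]. The opening step is the primal-dual method of Jain and Vazirani [12], ordered as in Shmoys, Swamy and Levi [20]. Section 4 uses ball growing [2] and the familiar fact that crossing rectangles form a partial order (see [7]). Strong piercing bounds for rectangles and products of trees have appeared recently [18,21,22]. We do not use them, since our setting has arbitrary metric balls and nonuniform costs.

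## 3 $h$-Echelon IRPFL

An *arc* is a pair $e=(u,u')$ with $u'$ in an earlier echelon than $u$, or a formal pair $(u,\varnothing)$ with $u\in F_1$. Set $K_e=K_u$, and let $w_e$ be $w_{uu'}$ or $0$, respectively. A *path* $P=(u_1,\dots,u_p)$ lists facilities of strictly decreasing echelons and ends in $F_1$. It *starts* at $u(P)=u_1$ and contains the arcs $(u_1,u_2),\dots,(u_p,\varnothing)$.

Let $z_u$ indicate that $u$ is open and $y_{e,r}$ that arc $e$ is used on day $r$. Let $n^{uv}_s$ count the trips from $u$ to $v$ on day $s$. For $D=(v,t)$ and $r\le s\le t$, let $x^D_{P,r,s}$ be the fraction of $D$ that is sent along $P$ on day $r$ and delivered on day $s$. All variables are nonnegative, and those of infinite cost are omitted. The LP minimizes

$$\sum_u f_uz_u+\sum_{e,r}(K_e+w_e)y_{e,r}+\sum_{u,v,s}w_{uv}n^{uv}_s+\sum_{D,P,r,s}d_D\,(a^v_{r,t}+b^v_{s,t})\,x^D_{P,r,s}$$

subject to

$$
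\begin{aligned}
\sum_{P,r,s}x^D_{P,r,s}&=1&&\forall D&&(1)\\
\sum_{P\ni e}\sum_s x^D_{P,r,s}&\le y_{e,r}&&\forall D,e,r&&(2)\\
\sum_{P\ni u}\sum_{r,s}x^D_{P,r,s}&\le z_u&&\forall D,u&&(3)\\
\sum_{P:u(P)=u}\sum_r x^D_{P,r,s}&\le n^{uv}_s&&\forall D=(v,t),u,s&&(4)\\
\sum_{D\text{ at }v}\frac{d_D}{U}\sum_{P:u(P)=u}\sum_r x^D_{P,r,s}&\le n^{uv}_s&&\forall u,v,s.&&(5)
\end{aligned}
$$

Constraint (1) serves every demand. Constraints (2) and (3) allow only active arcs and open facilities to be used. Constraints (4) and (5) require enough trips. Every splittable plan gives a feasible solution of the same cost.

The constraints depend only on where paths start and on the flow through each arc on each day. So an arc formulation and a path decomposition give an optimal solution of polynomial support in polynomial time. Fix one, and call the four terms of its objective $C_{\rm open}$, $C_{\rm net}$, $C_{\rm trip}$ and $C_{\rm hold}$.

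A *flow* puts nonnegative mass on pairs $(P,r)$. It is *admissible* if its mass on each arc $e$ on day $r$ is at most $y_{e,r}$, and its total mass through each facility $u$ is at most $z_u$. By (2) and (3), each demand defines an admissible flow. Admissibility survives decreasing masses and deleting the first facility of paths. When taking a part of prescribed mass, we may split the mass of a pair.

Put $\delta=1/(8h^2)$.

**Definition.** A *request* $q$ of *level* $i$ has a center $v_q\in V$, a radius $\rho_q$, a weight $\omega_q>0$, an interval of days $I_q$ called its *window*, and a list of $i$ *blocks*. We require the following.

- Each block is an admissible flow of mass $i\delta$.
- Its days lie in $I_q$, and its paths start in $F_1\cup\dots\cup F_i$ within distance $\rho_q$ of $v_q$.
- No day of a block is later than any day of a subsequent block.

To *serve* $q$ is to name a day of $I_q$ and a facility of $F_1\cup\dots\cup F_i$ active on that day. The distance from $v_q$ to this facility is the *price* $p_q$.

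Only the individual blocks have to be admissible, not their sum. This is what will let us combine blocks from different requests.

### 3.1 From Demands to Requests

Fix $D=(v,t)$, and view $x^D$ as a distribution on triples $(P,r,s)$. Let $H_D$ be its expected unit holding cost. Call a triple in the support *good* if its unit holding cost is at most $2H_D$. The good triples have mass at least $1/2$.

Let $r_D$ and $s_D$ be the smallest values of $r$ and $s$ among good triples, so $r_D\le s_D$. Let $\rho_D$ be a median of $w_{u(P)v}$ over the good triples. Those at distance at most $\rho_D$ are *near*, and those at distance at least $\rho_D$ are *far*. Each kind has mass at least $1/4$.

**Algorithm 1: Requests of level $h$**

1. Group the demands by client $v$ and by $\rho$, the value of $\rho_D$ rounded up to a power of two. Zero stays zero.
2. In each group, find a minimum set of days meeting all the intervals $[s_D,t]$. Attach each demand to one such day $\sigma$ in its interval.
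3. Call $D$ *early* if its near triples with $r\le\sigma$ have mass at least $1/8$, and *late* otherwise. The demands of a group with the same $\sigma$ and the same label form a *batch*.
4. In an early batch, let $D^*$ maximize $r_D$ and take the window $[r_{D^*},\sigma]$. In a late batch, let $D^*=(v,t^*)$ have the earliest due date and take the window $[\sigma,t^*]$.
5. For each batch create a request with this window, center $v$, radius $\rho$ and weight $1+2\sum_{D\in\text{batch}}d_D/U$. Take mass $1/8$ of the near triples of $D^*$ with $r$ in the window, and cut it in order of $r$ into $h$ equal blocks.

We call these requests *original*.

**Proposition 1.** If the original requests are served, all demands can be delivered unsplit with holding cost at most $4C_{\rm hold}$ and trip cost at most $\sum_q\omega_qp_q$.

*Proof.* The window of a batch lies in $[r_D,t]$ for each of its demands. If its request is served by $u$ on day $r$, deliver the batch from $u$ on day $s=\max(r,\sigma)$. Then $r\ge r_D$ and $s_D\le s\le t$. The unit holding cost is therefore at most $a^v_{r_D,t}+b^v_{s_D,t}\le4H_D$.

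Pack the demands so that no two trips fit into one vehicle. This uses at most $1+2\sum d_D/U=\omega_q$ trips. ∎

**Proposition 2.** The original requests satisfy $\sum_q\omega_q\rho_q\le48C_{\rm trip}$.

*Proof.* Consider a group with $\rho>0$. The number of days chosen equals the largest number of pairwise disjoint intervals $[s_D,t]$. By (4) and the far triples, each such interval contains at least $1/4$ of a trip longer than $\rho/2$. So the group has at most $8\sum_s\sum_{u:w_{uv}>\rho/2}n^{uv}_s$ batches. The powers of two below $2w_{uv}$ sum to less than $4w_{uv}$. Hence the terms $1$ in the weights contribute at most $32C_{\rm trip}$.

The far triples also give $\rho\le2\rho_D\le8\,\mathbb E_{x^D}[w_{u(P)v}]$. By (5), the remaining terms contribute at most $16C_{\rm trip}$. ∎

### 3.2 Generating Requests for Earlier Echelons

We now turn fractional links into *tokens*. Each token asks the earlier echelons for a supplier, on a day acceptable to every request that relies on it.

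Let $A$ be the number of arc–day pairs, and put $k=182A$. At level $i\ge2$, the *step length* of a pair $(P,r)$ is the length of the first arc of $P$ if $P$ starts in $F_i$, and zero otherwise. The *top* of a block is a part of mass $\delta$ with the largest step lengths. To *advance* a block, remove its top and then delete the first facility of every remaining path that starts in $F_i$.

**Algorithm 2: Requests of lower levels**

For $i=h,h-1,\dots,1$, do the following.

1. If $i\ge2$, treat each request $q$ of level $i$ as follows. Find the smallest step length in the top of each block. Let $\ell_q$ be the largest of these values, attained at block number $c_q$.
   - If $\ell_q\le\rho_q/h$, *pass* $q$ to level $i-1$. Keep its center, weight and window, multiply its radius by $1+1/h$, and give it the advanced versions of its first $i-1$ blocks.
   - Otherwise call $q$ *local*, and let $\psi_q$ be the top of block $c_q$.

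   If $i=1$, every request is local, $c_q=1$, and $\psi_q$ is its only block.
2. For each local $q$, split $\psi_q$ into halves of mass $\delta/2$ at a threshold $\kappa_q$. The *cheap* half has $K_{u(P)}\le\kappa_q$, and the *dear* half has $K_{u(P)}\ge\kappa_q$.
3. If the dear half has mass $\mu$ on first arc $e$ and day $r$, then $q$ *claims* the first $\lfloor4k\mu/\delta\rfloor$ tokens of type $(e,r,c_q)$. A token may have many claimants, and only claimed tokens are created. For a token $\tau$ with arc $(u,u')$, write $u(\tau)=u$.
4. If $i\ge2$, each token $\tau$ of type $(e,r,c)$ *spawns* a request of level $i-1$ with center $u(\tau)$, radius $3hw_e$ and weight $1/k$. Its window is the intersection of the claimants' windows. Its blocks are:
   - the advanced blocks $1,\dots,c-1$ of a claimant whose window starts last, followed by
   - the advanced blocks $c+1,\dots,i$ of a claimant whose window ends first.

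Let $Q_i$ be the local requests and $X_i$ the tokens of level $i$.

**Proposition 3.** Algorithm 2 produces valid requests. Each local request claims at least $k$ tokens. At most $32h^3k\,y_{e,r}$ tokens have arc $e$ and day $r$.

*Proof.* An advanced block of $q$ is admissible and has mass $(i-1)\delta$. Its paths start in echelons before $i$, within $\rho_q+\ell_q$ of $v_q$. So passed requests are valid.

If $q$ is local and $i\ge2$, then $\ell_q>\rho_q/h\ge0$. Every path of $\psi_q$ therefore starts in $F_i$ with an arc of length at least $\ell_q$. Suppose $q$ claims a token $\tau$ of type $(e,r,c)$. Its advanced blocks start within distance

$$2\rho_q+\ell_q\le(2h+1)\ell_q\le3hw_e$$

of $u(\tau)$.

Day $r$ occurs in block $c$ of every claimant, so it lies in the spawned window. The first $c-1$ spawned blocks lie between the latest start of a claimant's window and $r$. The other $i-c$ lie between $r$ and the earliest end. Thus all $i-1$ blocks lie in the window and are in time order.

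Rounding down loses at most one token per arc–day pair, so $q$ claims at least $2k-A\ge k$ tokens. Admissibility gives $\mu\le y_{e,r}$ in Step 3, and there are at most $h$ values of $c$. This gives at most $4hk\,y_{e,r}/\delta=32h^3k\,y_{e,r}$ tokens. ∎

Each type has at most $2k$ tokens, so the total number of tokens and requests is polynomial.

### 3.3 Serving the Requests

We use two subroutines. The first is proved in Appendix A and the second in Section 4.

**Lemma 1 (Opening).** Let $F$ be a set of facilities and $z'\in\mathbb R_{\ge0}^F$. Suppose that for each request $q$, the facilities with $K_u\le\kappa_q$ within $\rho_q$ of $v_q$ have total $z'$-value at least $1$. In polynomial time one can find $O\subseteq F$ with

$$\sum_{u\in O}f_u+\sum_q\omega_q\Delta_q\le3\Big(\sum_{u\in F}f_uz'_u+\sum_q\omega_q\rho_q\Big),$$

where $\Delta_q$ is the distance from $v_q$ to the nearest $u\in O$ with $K_u\le\kappa_q$.

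For the second, let $X$ be a finite, linearly ordered set of tokens in a metric space with distance $\operatorname{dist}$. A *cylinder* $q$ has a center $v_q$, a radius $\rho_q\ge0$, an interval $I_q$ of $X$ and a weight $\omega_q>0$. It *contains* the tokens of $I_q$ within $\rho_q$ of $v_q$.

**Lemma 2 (Piercing).** There is an absolute constant $c_0$ with the following property. Let $k$ be a positive multiple of $182$, let every given cylinder contain at least $k$ tokens, and let $\alpha,\beta:X\to\mathbb R_{\ge0}$. In polynomial time one can find a set $\Pi$ of token pairs and an assignment of the cylinders, with costs $\pi_q$, such that

$$\sum_{(\tau,\tau')\in\Pi}\big(\alpha(\tau)+\beta(\tau')\big)\le\frac{c_0}{k}\sum_{\tau\in X}\big(\alpha(\tau)+\beta(\tau)\big),\qquad\sum_q\omega_q\pi_q\le c_0\sum_q\omega_q\rho_q.$$

Either of the following forms of assignment can be obtained.

- **(a)** Every $q$ gets a pair $(\tau,\tau')\in\Pi$ with $\tau'\in I_q$, and $\pi_q=\operatorname{dist}(v_q,\tau)$.
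- **(b)** Every $q$ gets either a pair as in (a), or a single token $\tau'\in I_q$ with $\pi_q=\operatorname{dist}(v_q,\tau')+\beta(\tau')$. Moreover, for each pair $(\tau,\tau')\in\Pi$, some cylinder center $v$ satisfies $\operatorname{dist}(v,\tau)+\operatorname{dist}(v,\tau')\le5\beta(\tau')$.

In a pair, $\tau$ supplies the place of an activation and $\tau'$ its day. A single token corresponds to skipping the echelon.

**Algorithm 3: $O(h^4)$-approximation for $h$-Echelon IRPFL**

Run Algorithms 1 and 2. Then, for $i=1,\dots,h$, do the following.

1. Serve each passed request of level $i$ in the same way as its copy at level $i-1$.
2. If $i\ge2$, the request spawned by $\tau\in X_i$ has already been served. Let $\sigma(\tau)$ be its day, $g(\tau)$ its facility and $\beta(\tau)$ its price. If $i=1$, let $\sigma(\tau)$ be the token's own day and $\beta(\tau)=0$. Order $X_i$ by $\sigma$, and put $\alpha(\tau)=K_{u(\tau)}$.
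3. Apply Lemma 1 to $F_i$ and $Q_i$ with $z'=2z/\delta$, and open the resulting set $O_i$.
4. Let $o(\tau)$ be the facility nearest to $u(\tau)$ among the $u\in O_i$ with $K_u\le\alpha(\tau)$. Extend the metric by attaching $\tau$ to $u(\tau)$ with a new edge of length $w_{u(\tau)o(\tau)}$.
5. Give each $q\in Q_i$ the cylinder with center $v_q$, weight $\omega_q$, radius $2\rho_q+\Delta_q$ and interval $\{\tau:\sigma(\tau)\in I_q\}$. Apply Lemma 2, in form (a) if $i=1$ and in form (b) otherwise.
6. For each $(\tau,\tau')\in\Pi$, activate $o(\tau)$ on day $\sigma(\tau')$, and link it to $g(\tau')$ if $i\ge2$. Repeated activations need only one link. Serve the requests assigned to the pair by this activation.
7. Serve a request assigned a single token $\tau'$ by $g(\tau')$ on day $\sigma(\tau')$.

Finally, deliver the demands as in Proposition 1.

For the analysis, put

$$\Lambda_i=\sum_{q\in Q_i}\omega_q\rho_q+16h^2\sum_{u\in F_i}f_uz_u,\qquad\Lambda=\sum_i\Lambda_i.$$

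**Proposition 4.** Algorithm 3 serves all requests. At level $i$, the opening cost is at most $3\Lambda_i$, and $\sum_{q\in Q_i}\omega_qp_q\le5c_0\Lambda_i$.

*Proof.* The cheap half of $\psi_q$ is admissible and has mass $\delta/2$. So the facilities at which it starts have total $z$-value at least $\delta/2$, and Lemma 1 applies. It bounds the opening cost plus $\sum\omega_q\Delta_q$ by $3\Lambda_i$.

If $q$ claims $\tau$, then $\alpha(\tau)\ge\kappa_q$. Hence $o(\tau)$ exists and lies within $\rho_q+\Delta_q$ of $u(\tau)$. Therefore $\operatorname{dist}(v_q,\tau)\le2\rho_q+\Delta_q$. Also $\sigma(\tau)\in I_q$, by the choice of the spawned window when $i\ge2$, and directly when $i=1$. By Proposition 3, every cylinder contains at least $k$ tokens, so Lemma 2 applies.

For every $v\in V$ and every token $\tau$,

$$\max\big(w_{v\,u(\tau)},\,w_{v\,o(\tau)}\big)\le\operatorname{dist}(v,\tau).\tag{6}$$

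Thus Steps 6 and 7 serve each local request on a day of its window at a price $p_q\le\pi_q$. Lemma 2 gives $\sum\omega_qp_q\le c_0\sum\omega_q(2\rho_q+\Delta_q)\le5c_0\Lambda_i$. ∎

The quantity $\Lambda_i$ is determined before any facility is opened. In particular, the bound on the prices at level $i$ does not involve the prices at earlier levels. This is why the constant $c_0$ does not compound.

**Proposition 5.** We have $\Lambda\le144C_{\rm trip}+288h^4C_{\rm net}+16h^2C_{\rm open}$. The original and spawned requests together satisfy $\sum\omega_qp_q\le5c_0\Lambda$.

*Proof.* Every original or spawned request is passed fewer than $h$ times and then becomes local exactly once. Its price is that of this local copy, so the second claim follows from Proposition 4.

Passing multiplies a radius by at most $(1+1/h)^h<3$ in total. The original requests have $\sum\omega_q\rho_q\le48C_{\rm trip}$. By Proposition 3, the spawned requests have

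$$\sum\omega_q\rho_q\le\sum_{e,r}32h^3k\,y_{e,r}\cdot\frac{3hw_e}{k}\le96h^4C_{\rm net}.$$

Adding these bounds, multiplying by $3$ and including the opening terms gives the first claim. ∎

**Proposition 6.** Activations and links cost at most $6c_0\,(32h^3C_{\rm net}+5c_0\Lambda)$.

*Proof.* The activation for a pair $(\tau,\tau')$ costs $K_{o(\tau)}\le\alpha(\tau)$. For $i\ge2$, take the center $v$ from Lemma 2(b). By (6), the link costs at most

$$w_{o(\tau)v}+w_{v\,u(\tau')}+\beta(\tau')\le6\beta(\tau').$$

So the total is at most $(6c_0/k)\sum_i\sum_{\tau\in X_i}(\alpha(\tau)+\beta(\tau))$. Proposition 3 gives $\sum\alpha(\tau)/k\le32h^3C_{\rm net}$. The sum $\sum\beta(\tau)/k$ is the weighted price of the spawned requests, which is at most $5c_0\Lambda$. ∎

The holding cost is at most $4C_{\rm hold}$, the trip cost at most $5c_0\Lambda$, and the opening cost at most $3\Lambda$. Together with Propositions 5 and 6, this proves our main result.

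**Theorem 1.** For $h$-Echelon IRPFL, Algorithm 3 computes in polynomial time an unsplittable plan of cost

$$O\big(C_{\rm hold}+C_{\rm trip}+h^2C_{\rm open}+h^4C_{\rm net}\big).$$

It is therefore an $O(h^4)$-approximation for the uncapacitated, splittable and unsplittable variants.

## 4 Cylinder Piercing

This section proves Lemma 2. Consider a sequence of intersecting cylinders whose radii grow geometrically and whose intervals shrink under inclusion. One activation serves them all, using a place from the first and a day from the last. We replace the given cylinders by smaller objects that can be covered cheaply by such sequences.

Write $[S]$ for the smallest interval of $X$ containing $S$, and $B(v,\rho)$ for the tokens within $\rho$ of $v$.

We may assume that all radii are positive. If $\sum\omega_q\rho_q>0$, raise the zero radii so little that this sum at most doubles. If all radii are zero, raise them so little that the bound proved below forces every $\pi_q$ to be zero.

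### 4.1 Disjoint Cores at One Radius

**Lemma 3.** Let $S_q\subseteq X$ be sets with weights $\omega_q>0$, each of size at least $26m$, where $m$ is a positive integer. In polynomial time one can find pairwise disjoint sets of size $m$, called *cores*, each contained in a *parent* set $S_p$, that cover at least $3/4$ of the weight. Here a core $Z$ *covers* $q$ if $Z\subseteq[S_q]$ and some set of the family meets both $S_q$ and the parent of $Z$.

*Proof.* Repeatedly choose a parent and $m$ of its unused tokens so as to cover the most new weight. Stop when no gain is possible. It suffices to try $m$ consecutive unused tokens of each parent, so this takes polynomial time. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the gains.

A set left uncovered ends with fewer than $m$ unused tokens, since otherwise it could cover itself. Let $t_q$ be the first step after which $S_q$ has fewer than $2m$ unused tokens. Fix an integer $j\ge0$, and consider the uncovered sets with $2^j\le t_q<2^{j+1}$.

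Among these sets choose a *pivot* whose last token $\tau$ is earliest. Remove the *cluster* of all remaining sets that meet the pivot, and repeat. The pivots are pairwise disjoint. Each has more than $24m$ tokens in cores numbered below $2^{j+1}$. Hence there are at most $2^j/12$ clusters.

Each set $S_q$ of a cluster has $\tau\in[S_q]$. Just before step $2^j$, it had $m$ unused tokens at or after $\tau$, or $m$ at or before $\tau$. Among the sets of the first kind, take one that ends earliest. Its $m$ tokens would have covered all sets of that kind, because they all meet the pivot. So these sets weigh at most $\gamma_{2^j}$. The second kind is symmetric.

The uncovered weight is therefore at most

$$\sum_j\frac{2^j}{12}\cdot2\gamma_{2^j}\le\frac13\sum_t\gamma_t,$$

which is one third of the covered weight. ∎

Uncovered cylinders will try again with twice the radius. We also enlarge each ball until a further small enlargement no longer doubles the required number of tokens.

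**Algorithm 4: Cores**

Round all radii up to powers of two. While cylinders remain, take all those of the smallest radius $\rho$ and do the following.

1. The *rank* of $q$ is the largest integer $j\ge0$ for which $S_q=B(v_q,(2-2^{-j})\rho)\cap I_q$ has at least $2^jk$ tokens.
2. For each rank $j$, apply Lemma 3 to the sets of that rank with $m=2^jk/26$. Each core $Z$ inherits rank $j$, radius $\rho(Z)=\rho$ and the center $v_Z$ of its parent.
3. Assign each covered cylinder to a core covering it, and remove the cylinder. Double the radii of the others.

Every round removes a cylinder. Let $\rho'_q$ be the radius of $q$ when it is removed. The tokens of a core $Z$ lie within $2\rho(Z)$ of $v_Z$. If $q$ is assigned to $Z$, then

$$[Z]\subseteq I_q,\qquad\operatorname{dist}(v_q,v_Z)\le8\rho'_q.$$

**Proposition 7.** $\sum_q\omega_q\rho'_q\le4\sum_q\omega_q\rho_q$, where $\rho_q$ is the input radius.

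*Proof.* Let $W_\rho$ be the weight processed at radius $\rho$. At most $W_\rho/4$ moves on to radius $2\rho$. Hence $\sum\rho W_\rho\le2\sum\omega_q\rho_q+\frac12\sum\rho W_\rho$. Finally, $\sum\omega_q\rho'_q\le\sum\rho W_\rho$. ∎

For a core $Z$ of rank $j$, put $\eta=2^jk/182$, so that $|Z|=7\eta$. Let $R(Z)$ be the tokens of $[Z]$ within $2^{-j-1}\rho(Z)$ of some token of $Z$. They lie in the parent's interval, within $(2-2^{-j-1})\rho(Z)$ of $v_Z$. By maximality of the rank,

$$|R(Z)|<2^{j+1}k=364\eta.\tag{7}$$

### 4.2 Nesting the Intervals

Divide the cores of rank $j$ into $j+4$ *classes* according to $\log_2\rho(Z)$ modulo $j+4$. Fix a class. Cores of equal radius in it are disjoint, and unequal radii differ by a factor of at least $2^{j+4}$.

The remaining obstacle is a long family of intervals that slide past one token without being nested. We prevent this by drawing their endpoints from a sparse family of *markers*.

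Cut each core, in order, into seven segments of $\eta$ tokens. The middle segment is its *heart*. The three segments on each side form its left and right *wings*.

**Algorithm 5: Intervals for one class**

1. Process the wings by nondecreasing radius. If an existing marker meets the wing $W$ and lies in $[W]$, give it to $W$. Otherwise make the middle segment of $W$ a new marker, give it to $W$, and call $W$ its *creator*.
2. Let $J(Z)$ be the smallest interval containing the markers of both wings of $Z$.
3. Process the cores by nondecreasing radius. Discard $Z$ if some kept core $Z'$ of smaller radius has a heart meeting that of $Z$ and satisfies $J(Z')\subseteq J(Z)$. In that case reassign the cylinders of $Z$ to $Z'$.

The interval $J(Z)$ contains the heart of $Z$ and lies in $[Z]$. A cylinder is reassigned at most once, so its final core $Z$ satisfies

$$J(Z)\subseteq I_q,\qquad\rho(Z)\le\rho'_q,\qquad\operatorname{dist}(v_q,v_Z)\le12\rho'_q.\tag{8}$$

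On the kept cores, write $Z\to Z'$ if $\rho(Z)<\rho(Z')$, their hearts meet, and $J(Z')\subseteq J(Z)$. This defines an acyclic digraph. Put $\Gamma=364^3$.

**Proposition 8.** Any set of kept cores whose hearts contain a common token $\tau$ can be partitioned into at most $\Gamma$ directed paths.

*Proof.* These cores have distinct radii, and $\to$ is a strict partial order on them. By Dilworth's theorem [9], it suffices to bound the size of an antichain. No two intervals $J(Z)$ in an antichain are nested: one direction of containment gives an arc, and the other is excluded by Step 3.

Let $Z^*$ have the largest radius in the antichain. For every other member $Z$, the interval $J(Z)$ ends before $J(Z^*)$ ends or starts after it starts. Select the right marker of $Z$ in the first case, and otherwise its left marker. The selected marker lies between $\tau$ and an endpoint of $J(Z^*)$, hence in $[Z^*]$.

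The selected markers are distinct. Right markers lie after $\tau$ and left markers before it, and two intervals with a common right or left endpoint are nested.

The creator of the marker selected for $Z$ meets $Z$ and has radius at most $\rho(Z)$. So all its tokens are within $8\rho(Z)\le2^{-j-1}\rho(Z^*)$ of $\tau$. Consequently,

$$\text{every token of such a creator that lies in }[Z^*]\text{ belongs to }R(Z^*).\tag{9}$$

In particular, all selected markers lie in $R(Z^*)$.

We next bound the number of selected markers containing a given token $\tau'$. List them as $M_1,M_2,\dots$ in order of creation, with creators $W_1,W_2,\dots$. For $s<t$, the marker $M_s$ existed when $W_t$ was processed, and it meets $W_t$ at $\tau'$. Since it was not reused, it starts before $W_t$ starts or ends after $W_t$ ends. Write $s<_Lt$ in the first case and $s<_Rt$ in the second.

Suppose $s_1<_Ls_2<_L\dots<_Ls_p$. For each $l\ge2$, the first segment of $W_{s_l}$ lies strictly between the first tokens of $M_{s_{l-1}}$ and $M_{s_l}$. These $p-1$ segments are therefore disjoint and lie in $[Z^*]$. By (7) and (9), $(p-1)\eta<364\eta$, so $p\le364$. The same holds for $<_R$.

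Label each index with the lengths of the longest $<_L$-sequence and the longest $<_R$-sequence ending at it. Different indices get different labels. So at most $364^2$ selected markers contain $\tau'$.

Each marker has $\eta$ tokens. By (7), there are fewer than $364^2\cdot364=\Gamma$ selected markers, so the antichain has at most $\Gamma$ members. ∎

### 4.3 Covering by Paths

Let $\alpha(Z)$ and $\beta(Z)$ be the minimum values of $\alpha$ and $\beta$ on the heart of $Z$. A directed path $Z_1\to\dots\to Z_p$ *costs* $\alpha(Z_1)+\beta(Z_p)$. A single core counts as a path.

**Proposition 9.** Any set of kept cores in a class can be covered, in polynomial time, by directed paths within that set of total cost at most $(\Gamma/\eta)\sum_{\tau\in X}(\alpha(\tau)+\beta(\tau))$.

*Proof.* For each token $\tau$, take the paths given by Proposition 8, each with weight $1/\eta$. Each costs at most $\alpha(\tau)+\beta(\tau)$. Every core receives total weight $1$, because its heart has $\eta$ tokens.

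This is a fractional solution of a minimum-cost flow problem. A source is joined to each core $Z$ at cost $\alpha(Z)$, each core is joined to a sink at cost $\beta(Z)$, and each core must carry at least one unit. An integral optimum costs no more and decomposes into paths. ∎

*Proof of Lemma 2.* For form (b), first set aside every kept core with $\beta(Z)\le\rho(Z)$. Give its cylinders the token $\tau'$ of its heart that minimizes $\beta$. By (8), $\tau'\in I_q$ and $\pi_q\le(12+2+1)\rho'_q$. For form (a), set nothing aside.

In each class, apply Proposition 9 to the remaining kept cores. For a path $Z_1\to\dots\to Z_p$, let $\tau$ minimize $\alpha$ on the first heart and let $\tau'$ minimize $\beta$ on the last. Add $(\tau,\tau')$ to $\Pi$. Summing over the classes, the pairs cost at most

$$\sum_{j\ge0}(j+4)\frac{182\,\Gamma}{2^jk}\sum_{X}(\alpha+\beta)=\frac{1820\,\Gamma}{k}\sum_X(\alpha+\beta).$$

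For each $l$ we have $\tau'\in J(Z_p)\subseteq J(Z_l)$. Consecutive cores meet and their radii grow by a factor of at least $16$, so

$$\operatorname{dist}(\tau,v_{Z_l})\le4\sum_{l'<l}\rho(Z_{l'})+2\rho(Z_l)\le3\rho(Z_l).$$

Give each remaining cylinder the pair of a path through its core. By (8), $\tau'\in I_q$ and $\pi_q\le15\rho'_q$. Proposition 7 then gives $\sum\omega_q\pi_q\le60\sum\omega_q\rho_q$.

In form (b), the core $Z_p$ was not set aside. Hence $v=v_{Z_p}$ satisfies

$$\operatorname{dist}(v,\tau)+\operatorname{dist}(v,\tau')\le5\rho(Z_p)\le5\beta(\tau').$$

The lemma holds with $c_0=1820\,\Gamma$. ∎

## 5 Conclusion

We gave an $O(h^4)$-approximation for inventory routing with facility location when routes have depth at most $h$, and for the $h$-echelon model with opening and activation costs. Thus every fixed depth admits a constant factor in every metric. The theorem gives no constant factor for routes of unrestricted depth.

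One factor $h^2$ comes from the mass of the top of a block, one factor $h$ from the position of that block, and one factor $h$ from the rule for passing requests. We have no matching lower bound, and we have not optimized the very large constant. It remains open whether the dependence on $h$ can be made logarithmic, and whether a similar guarantee holds when stock may wait at every facility along its path.

## A Opening Facilities

We prove Lemma 1 by the method of [12,20]. Call $u$ *eligible* for $q$ if $K_u\le\kappa_q$. Raise variables $\lambda_q$ from zero at unit rate. Request $q$ *pays* $\omega_q(\lambda_q-w_{v_qu})^+$ to each eligible $u$, and $u$ becomes *tight* when it has received $f_u$. Freeze $\lambda_q$ as soon as an eligible tight facility, its *witness*, lies within $\lambda_q$ of $v_q$. No facility receives more than $f_u$.

For each $q$, choose values $\xi_{qu}\le z'_u$ that sum to $1$, supported on eligible facilities within $\rho_q$. Then

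$$\sum_q\omega_q\lambda_q\le\sum_{q,u}\xi_{qu}\,\omega_q(\lambda_q-w_{v_qu})^++\sum_q\omega_q\rho_q\le\sum_uf_uz'_u+\sum_q\omega_q\rho_q.$$

Scan the tight facilities by nondecreasing $K_u$. Add $u$ to $O$ unless some request pays positive amounts to both $u$ and a facility already in $O$. Each request then pays a positive amount to at most one member of $O$. If it does, that payment plus $\omega_q\Delta_q$ is at most $\omega_q\lambda_q$.

Consider any other request $q$, with witness $u$. If $u\in O$, then $\Delta_q\le\lambda_q$. Otherwise some $q'$ pays both $u$ and a facility $u'\in O$ with $K_{u'}\le K_u\le\kappa_q$. Request $q'$ was frozen by the time $u$ became tight, so $\lambda_{q'}\le\lambda_q$. Hence $\Delta_q\le w_{v_qu'}\le3\lambda_q$.

The payments cover the opening costs of $O$, so the total is at most $3\sum_q\omega_q\lambda_q$. ∎

## B Depth-$h$ Tree IRPFL

**Uncapacitated routes.** Let $F_1,\dots,F_h$ be copies of $V$. Give $F_1$ the depot opening costs, and set all other opening costs and all activation costs to zero. Let $a$ be the given holding costs, $b=0$ and $U=\infty$.

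A route of depth at most $h$ gives a plan of no greater cost: activate each nonleaf vertex of depth $i-1$ in $F_i$, and serve each visited client by a trip from its own copy or from its parent.

Conversely, take any plan. Since $b=0$ and $a$ is monotone, each trip can be moved, together with the arrival of all its goods, to the latest day on which any of those goods reached the facility. The links and trips of a day then join every visited client to an open depot by at most $h$ edges. Identify the copies and take a breadth-first forest from the depots. This gives routes of no greater cost. So Theorem 1 applies.

**Capacitated routes.** We adapt the tree-splitting argument of [11,19]. Let $\mathrm{OPT}$ be the splittable optimum, and let $O^*$ be its set of depots. Ignoring capacities, we first obtain a solution of cost $O(h^4)\,\mathrm{OPT}$ in which every demand is unsplit.

A route carries at most $U$ units and is at least as long as the distance from any of its clients to $O^*$. Thus

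$$\sum_{u\in O^*}f_u+\sum_{D=(v,t)}\frac{d_D}{U}\,w(v,O^*)\le\mathrm{OPT}.$$

The algorithm of [12] finds a set $O$ for which the same expression is at most $3\,\mathrm{OPT}$. Open these depots as well.

Process each uncapacitated route from the leaves upward, starting with each demand as a separate *bundle*. At a nonroot vertex $u$, merge bundles of load at most $U/2$ in pairs until at most one such bundle remains, and send it to the parent of $u$. Every other bundle at $u$ has load in $(U/2,U]$. It becomes a route consisting of the tree edges it has traversed and an edge from $u$ to the nearest depot of $O$. If that depot already lies on those edges, use a breadth-first tree from it. Bundles that reach the root become routes with no extra edge.

Every new route has depth at most $h$ and load at most $U$, and each tree edge belongs to at most one bundle. Consider a bundle's client nearest to $O$. Going through this client bounds the bundle's extra edge by the length of its tree edges plus $(2/U)\sum_{D=(v,t)\in\text{bundle}}d_D\,w(v,O)$. Delivery days are unchanged. The total cost is therefore at most twice the cost of the uncapacitated solution plus $6\,\mathrm{OPT}$.

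**Theorem 2.** In any metric and with monotone holding costs, the uncapacitated, splittable and unsplittable variants of Depth-$h$ Tree IRPFL have deterministic polynomial-time $O(h^4)$-approximations.
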